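\documentclass[aps,pra,reprint,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage{thmtools,thm-restate}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mch}{\mathcal{H}}
\newcommand{\mcm}{\mathcal{M}}
\newcommand{\id}{\mathds{1}}
\newcommand{\ad}{^{\dagger}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\Oc}{\hat O_{\rm col}}
\newcommand{\Oi}{\hat O_{\rm ind}}
\newcommand{\Og}{\hat O_{\rm G}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\End}{End}

\begin{document}

\title{Particle-preserving fermionic shadows from independent single-particle measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether particle-preserving fermionic shadows need the same random rotation to act on all $\eta$ particles, and find that they do not. In first quantization, measuring each particle in its own Haar-random basis and taking the span of the outcomes reproduces these shadows exactly. For the variance guarantees, an independent random Clifford on each particle register is enough. For every $k\le\eta$, every state and every $k$-body observable with kernel $o$, we show that both protocols have variance at most $(\eta+1)\binom{\eta}{k}(H_{\eta+1}-H_{\eta-k})\|o\|_2^2$, where $H_m$ is the $m$th harmonic number. As a bound on the second moment that is independent of the number $n$ of modes, this is optimal for all $\eta$ and $k$. It contains the known bounds for quadratic observables and for Slater determinants, and gives variance $\mathcal O(\eta\log\eta)$ for the fidelity with any pure $\eta$-fermion state. The independent protocol uses $\mathcal O(\log^2n)$ gates per particle, whereas unbiased estimation of Slater overlaps from a common rotation requires $\widetilde\Omega(\eta)$ when $\eta\le n/2$. Our proof dominates both estimators by a Gaussian one, whose second moment we bound using the spherical functions of the Johnson scheme.
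\end{abstract}

\maketitle

\section{Introduction}

Classical shadows allow one to measure copies of an unknown state in random bases, and to decide only afterwards which expectation values to estimate~\cite{hkp}. For fermions the bases usually come from free evolutions. These may be general matchgates~\cite{zrm,wan} or, when the particle number $\eta$ is fixed, Haar-random rotations $u\in U(n)$ of the $n$ modes~\cite{low}.

The second choice gives variances that can be bounded independently of $n$. Low~\cite{low} showed this on average over the entries of the $k$-body reduced density matrix ($k$-RDM). West, Cerezo and Larocca~\cite{wcl} proved, by two different methods, the worst-case bounds $(2\eta+1)\|h_0\|_2^2$ for a quadratic observable with traceless part $h_0$, and $(\eta+1)H_{\eta+1}$ for the overlap with a Slater determinant. Here $H_m=\sum_{j=1}^m1/j$. Koizumi \textit{et al.}~\cite{koizumi} proved the bound $(k+1)\eta^k/k!$ for each single entry of the $k$-RDM. Complex overlaps with Slater determinants can be estimated with variance $\mathcal O(\eta\log\eta)$~\cite{nappi}, or $\mathcal O(\eta)$ with the help of ancillary modes~\cite{lzhao}.

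Ref.~\cite{wcl} also considers implementing the protocol in first quantization, where each particle has a register of $\log_2n$ qubits and the rotation acts as $u^{\otimes\eta}$. The variance involves three copies of this operator, so $u$ is drawn from a $3\eta$-design. This raises a simple question: \textit{must the particles all be rotated by the same unitary?} There are two reasons to expect so. Different rotations take the state out of the antisymmetric subspace. Moreover, measuring subsystems independently normally makes the variance of a fidelity estimator exponential in their number. Babbush \textit{et al.}~\cite{babbush}, who introduced the use of an independent random Clifford on each register, obtained a bound of the form $\mathcal O(k\eta)^k$ for entries of the $k$-RDM.

Our first result is that the common rotation is unnecessary. If each register is measured in an independent Haar-random basis, the span of the $\eta$ outcomes has exactly the distribution of a particle-preserving shadow. Low's estimator is then the conditional expectation of the usual product estimator. Thus the measurement of Ref.~\cite{babbush} is a derandomization of that of Ref.~\cite{low}.

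Our second and main result bounds the variance of both protocols for every $k$-body observable, with the optimal constant
\begin{equation}\label{eq:C}
C_{\eta,k}=(\eta+1)\binom\eta k\,(H_{\eta+1}-H_{\eta-k})\,.
\end{equation}
The two constants of Ref.~\cite{wcl} are the endpoints $C_{\eta,1}$ and $C_{\eta,\eta}$ of this family. The second of them turns out to apply to every observable of unit Hilbert--Schmidt norm. For $k\ge2$, our constant is below that of Ref.~\cite{koizumi}, exponentially so when $k$ is proportional to $\eta$, and it covers arbitrary linear combinations of entries (see Table~\ref{tab}).

Finally, we compare costs. The independent protocol retains the $\mathcal O(n\eta^2)$ post-processing of Ref.~\cite{wcl}, and its circuit depth does not depend on $\eta$. We prove that unbiased estimation from a common rotation requires a number of gates per register that is nearly linear in $\eta$.

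\begin{table*}
\begin{tabular}{|c|c|c|c|}
\hline
Reference & Rotations & Observables & Variance bound\\ \hline
Ref.~\cite{low} & Common, Haar & Average over $k$-RDM entries & $\mathcal O\big(\binom\eta k\big)$\\ \hline
Ref.~\cite{wcl} & Common, Haar & Quadratic; Slater projectors & $(2\eta+1)\|h_0\|_2^2$; \ $(\eta+1)H_{\eta+1}$\\ \hline
Ref.~\cite{koizumi} & Common, Haar & Single $k$-RDM entries & $(k+1)\eta^k/k!$\\ \hline
Ref.~\cite{babbush} & Independent, Clifford & Single $k$-RDM entries & $\mathcal O(k\eta)^k$\\ \hline
This work & Either & All $k$-body observables, $1\le k\le\eta$ & $C_{\eta,k}\|o\|_2^2$\\ \hline
\end{tabular}
\caption{Mode-independent variance bounds for $\eta\le n/2$. All rows but the first are worst-case bounds. The constant $C_{\eta,k}$ is given in Eq.~\eqref{eq:C}.}\label{tab}
\end{table*}

\section{Preliminaries}

Throughout, $1\le k\le\eta\le n$. We regard $\mch_m=\Lambda^m(\C^n)$ as the antisymmetric subspace of $(\C^n)^{\otimes m}$, with projector $A_m$, and call the tensor factors \textit{registers}. Operators on $\mch_m$ are extended by zero. For such an operator $X$, the partial trace onto $r$ registers is written $X^{(r)}$; it is supported on $\mch_r$. An $\eta$-dimensional subspace $P\subset\C^n$ has an orthogonal projector $Q_P$, and determines a Slater determinant with density matrix $\Pi_P$.

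The \textit{$k$-body observable} with \textit{kernel} $o\in\End(\mch_k)$ is the restriction $O$ to $\mch_\eta$ of $\sum_{|I|=k}o_I$, where $o_I$ acts on the registers $I\subset[\eta]$. Equivalently,
\begin{equation}
O=\sum_{p,q}\bra po\ket q\,a_{p_1}\ad\cdots a_{p_k}\ad a_{q_k}\cdots a_{q_1}\,,
\end{equation}
where $p,q$ run over increasing $k$-tuples and label the normalized occupation basis. We do not require $o$ to be Hermitian. An entry of the $k$-RDM has $\|o\|_2^2=\Tr[o\ad o]=1$. For $k=\eta$, the operator $O=o$ is arbitrary.

In the \textit{collective protocol}~\cite{low}, one applies $u^{\otimes\eta}$ to the unknown state $\rho$, with $u$ Haar random, and measures the set $Z$ of occupied modes. The relevant outcome is the subspace $P=u\ad\,{\rm span}\{e_z:z\in Z\}$. It has density $\binom n\eta\Tr[\rho\Pi_P]$ with respect to the uniform measure on the Grassmannian. The measurement channel and the estimator are
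\begin{align}
\mcm(\rho)&=\binom n\eta\int\Tr[\rho\Pi_P]\,\Pi_P\,{\rm d}P\,,\label{eq:chan}\\
\Oc&=\Tr[O\,\mcm^{-1}(\Pi_P)]\,.
\end{align}
The invertibility of $\mcm$~\cite{low,koizumi} will also follow from our proofs.

In the \textit{independent protocol}, one draws $u_1,\ldots,u_\eta$ independently from a unitary 3-design on $\C^n$, applies $u_i$ to register $i$, and measures every register. With outcomes $z_i$, one records the unit vectors $v_i=u_i\ad e_{z_i}$ and outputs
\begin{equation}\label{eq:ind}
\Oi=\sum_{|I|=k}\Tr\Big[o\bigotimes_{i\in I}\big((n+1)v_iv_i\ad-\id\big)\Big]\,.
\end{equation}
This is the estimator of Ref.~\cite{babbush}, symmetrized over all sets of $k$ registers. It is unbiased, because the factors $(n+1)v_iv_i\ad-\id$ have unit trace and their tensor product has mean $\rho$~\cite{hkp}. Adding empty modes, we can take $n$ to be a power of two, and the Clifford group is then a 3-design~\cite{webb,zhu}.

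For either protocol, if $K$ estimators have variance at most $V$, then $\mathcal O(V\varepsilon^{-2}\log(K/\delta))$ shots estimate all $K$ means to precision $\varepsilon$ with probability $1-\delta$~\cite{hkp}. We bound variances by second moments.

\section{Results}

Our main result is the following.

\begin{restatable}{thm}{thmmain}\label{thm:main}
For every state $\rho$ on $\mch_\eta$, every $k$-body observable with kernel $o$, and every choice of 3-design,
\begin{equation*}
\E|\Oc|^2\le\E|\Oi|^2\le C_{\eta,k}\|o\|_2^2\,.
\end{equation*}
\end{restatable}

For $\eta=1$ the constant is the familiar $3$ of global Clifford shadows~\cite{hkp}. For $k=\eta$, the theorem says that on the antisymmetric subspace, register-wise Cliffords match the guarantee of global ones up to a factor $\mathcal O(\eta\log\eta)$. Antisymmetry is essential here. If one uses the same product estimator for the fidelity of a pure product state with itself, the second moment is $(3n/(n+2))^\eta$.

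To see the size of the constant, write
\begin{equation}\label{eq:Csum}
C_{\eta,k}=\binom\eta k\sum_{r=0}^k\frac{\eta+1}{\eta+1-r}\,.
\end{equation}
The sum lies between $k+1$ and $(k+1)H_{k+1}$, and is at most $2(k+1)$ when $k\le\eta/2$. Also, $k!\,C_{\eta,k}$ is the $k$th elementary symmetric polynomial in the $k+1$ numbers $\eta+1,\eta,\ldots,\eta-k+1$. Maclaurin's inequality therefore gives $C_{\eta,k}\le(k+1)(\eta+1-k/2)^k/k!$, which yields the comparison with Ref.~\cite{koizumi} made above.

The first inequality of Theorem~\ref{thm:main} comes from an exact relation between the protocols.

\begin{restatable}{thm}{thmspan}\label{thm:span}
Run the independent protocol with Haar-random unitaries, and let $P={\rm span}\{v_1,\ldots,v_\eta\}$. Then $P$ is distributed as the outcome of the collective protocol. The conditional law of $(v_1,\ldots,v_\eta)$ given $P$ does not depend on $\rho$, and
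\begin{equation*}
\E[\Oi\,|\,P]=\Oc\,.
\end{equation*}
\end{restatable}

Either experiment can therefore be simulated classically from the outcome of the other. The full proofs are in Appendices~\ref{app:compare} and~\ref{app:bound}, and run as follows.

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:span} (sketch)]
The antisymmetric part of $v_1\otimes\cdots\otimes v_\eta$ is a multiple of the Slater determinant of $P$. The probability density of the outcome is thus proportional to $\Tr[\rho\Pi_P]$ times the Gram determinant of the $v_i$. The second factor does not involve $\rho$, and Theorem~\ref{thm:span} follows with the help of Schur's lemma.

The second moment of $\Oi$ is the same for every 3-design, so we may use the Haar measure. Giving each $v_i$ a suitable random length exhibits $\Oi$ as the conditional expectation of a third estimator $\Og$, built from Gaussian vectors. Conditioning can only decrease second moments, so it suffices to treat $\Og$. Wick's theorem expresses its second moment through an array of tensor contractions $T_{bc}$, with coefficients that do not depend on $n$. Here $b$ legs of the state vector are joined to $o$, and $c$ legs are joined to $o\ad$.

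The coefficients have both signs, and a termwise estimate loses too much. However, each row of the array lists the expectation values, in a single vector, of operators that swap registers between two antisymmetric blocks. The same holds for each column. These swaps are diagonalized by the Johnson scheme. We write the coefficients as a difference $\Theta-\Psi$, where each row of $\Theta$ gives a multiple of a projector and each column $c\ge1$ of $\Psi$ gives a positive operator. This leads to
\begin{equation}\label{eq:state}
\E|\Og|^2\le\binom\eta k\sum_{b=0}^k\binom{k+1}{b+1}\Tr\big[\rho^{(b)}(o\ad o)^{(b)}\big]\,.
\end{equation}
The last sum is in turn a combination of expectation values of $k+1$ projectors, with weights equal to the summands of Eq.~\eqref{eq:Csum}.
\end{proof}

No smaller mode-independent constant is possible in Theorem~\ref{thm:main}, for either protocol.

\begin{restatable}{thm}{thmtight}\label{thm:tight}
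Fix $k\le\eta$. Let $R={\rm span}\{e_1,\ldots,e_\eta\}$, let $\rho=\Pi_R$, and let $o$ be the projector onto $\Lambda^k(R)$. Then
\begin{equation*}
\lim_{n\to\infty}\E|\Oc|^2=\lim_{n\to\infty}\E|\Oi|^2=C_{\eta,k}\|o\|_2^2\,.
\end{equation*}
\end{restatable}

In this example $\Tr[\rho O]=\|o\|_2^2=\binom\eta k$. The limiting variance is therefore at least a fraction $k/(k+1)$ of our bound. Taking $k=\eta$ shows that, among all observables of unit Hilbert--Schmidt norm, Slater projectors have the largest second moment in the limit of many modes.

We next consider costs, with proofs in Appendix~\ref{app:cost}. Although Eq.~\eqref{eq:ind} has $\binom\eta k$ terms, it can be evaluated quickly for the usual targets.

\begin{restatable}{thm}{thmcomp}\label{thm:comp}
Let $o=\ket\phi\bra\chi$, where $\phi$ and $\chi$ are $k$-particle Slater determinants specified by their orbitals. Given $v_1,\ldots,v_\eta$, one can compute $\Oi$ with $\mathcal O(nk\eta)$ arithmetic operations.
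\end{restatable}

On the quantum side, a Clifford on one register needs $\mathcal O(\log^2n)$ gates~\cite{maslov}, regardless of $\eta$. No choice of ensemble allows a common rotation to achieve this.

\begin{restatable}{thm}{thmgates}\label{thm:gates}
Let $n\ge4$ be a power of two and let $\eta\le n/2$. Consider the collective measurement with $u$ drawn from an arbitrary ensemble. Suppose that each $u$ is implemented by at most $M$ arbitrary two-qubit gates, possibly using ancillas that start and end in $\ket0$. If every Slater overlap has an estimator that is unbiased for all states on $\mch_\eta$, then
\begin{equation*}
M=\Omega\left(\frac{\eta\log(n/\eta)}{\log(\eta\log_2 n)}\right).
\end{equation*}
\end{restatable}

\section{Discussion}

A common rotation appears to be needed in order to respect the symmetry of the state. Theorem~\ref{thm:span} shows that the state enforces this symmetry itself, since an antisymmetric state cannot distinguish a product vector from its antisymmetrization. The ingredients of our coupling have precedents in other settings. Reweighting independent vectors by their Gram determinant is the volume-rescaled sampling used in regression~\cite{dwh}, and passing from unit vectors to size-biased Gaussian vectors underlies the measures of Ref.~\cite{gap}. Our use of positivity for both $o$ and $o\ad$ is reminiscent of Christiansen's Hilbert--Schmidt estimate for two-body density matrices~\cite{christiansen}.

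In first quantization, the approximate $3\eta$-designs proposed in Ref.~\cite{wcl} have depth $\widetilde{\mathcal O}(\eta\log\log n)$, or $\mathcal O(\log\eta\log\log(\eta\log n))$ with ancillas. The independent protocol involves no approximation and no non-Clifford gates. Its depth is $\mathcal O(\log n)$ on a line~\cite{maslov}, or $\mathcal O(\log\log n)$ with ancillas and long-range gates~\cite{moore}.

With ancillas and long-range gates, known circuits carry the protocol over to second quantization. An occupation string and the sorted list of its occupied modes can each be computed from the other by sorting networks, so one can be reversibly replaced by the other. Ref.~\cite{berry} then antisymmetrizes the list, after a heralded ancilla preparation that does not involve the input. The total cost is $\widetilde{\mathcal O}(n)$ gates and polylogarithmic depth. These are not matchgate circuits, so this does not settle the questions about matchgate designs and discrete matchgate ensembles raised in Refs.~\cite{wcl,koizumi}.

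Our optimality statements have a definite scope. Theorem~\ref{thm:tight} concerns these two estimators and bounds that are uniform in $n$. At a fixed filling the collective estimator can do better~\cite{low,wcl}, and we have not determined its exact worst case over all observables there. Theorem~\ref{thm:gates} concerns exactly unbiased estimation. Finally, Theorem~\ref{thm:main} gives a small sample complexity for the fidelity with any pure target, but Theorem~\ref{thm:comp} gives efficient post-processing only for superpositions of polynomially many Slater determinants. It would be useful to know for which other correlated targets the estimator can be computed efficiently.

\begin{thebibliography}{99}
\bibitem{hkp} H.-Y. Huang, R. Kueng, and J. Preskill, Predicting many properties of a quantum system from very few measurements, Nat. Phys. \textbf{16}, 1050 (2020).
\bibitem{zrm} A. Zhao, N. C. Rubin, and A. Miyake, Fermionic partial tomography via classical shadows, Phys. Rev. Lett. \textbf{127}, 110504 (2021).
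\bibitem{wan} K. Wan, W. J. Huggins, J. Lee, and R. Babbush, Matchgate shadows for fermionic quantum simulation, Commun. Math. Phys. \textbf{404}, 629 (2023).
\bibitem{low} G. H. Low, Classical shadows of fermions with particle number symmetry, arXiv:2208.08964.
\bibitem{wcl} M. West, M. Cerezo, and M. Larocca, Particle-preserving fermionic shadows with mode-independent sample complexity, arXiv:2606.27254.
\bibitem{koizumi} Y. Koizumi, K. Wada, T. P. Takama, and N. Yoshioka, Provably efficient learning of fermionic correlations under particle-number symmetry, arXiv:2606.30601.
\bibitem{nappi} F. Nappi, M. Arienzo, D. C. Malaspina, M. Kiser, M. Kliesch, and F. \v{S}imkovic IV, Scaling up quantum-classical Monte Carlo with symmetry-adapted randomized measurements, arXiv:2612.37819.
\bibitem{lzhao} L. Zhao, J. Goings, E. Epifanovsky, and M. Roetteler, Orbital-rotation shadow tomography reduces the classical cost of quantum-classical auxiliary-field quantum Monte Carlo, arXiv:2610.03103.
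\bibitem{babbush} R. Babbush \textit{et al.}, Quantum simulation of exact electron dynamics can be more efficient than classical mean-field methods, Nat. Commun. \textbf{14}, 4058 (2023).
\bibitem{webb} Z. Webb, The Clifford group forms a unitary 3-design, Quantum Inf. Comput. \textbf{16}, 1379 (2016).
\bibitem{zhu} H. Zhu, Multiqubit Clifford groups are unitary 3-designs, Phys. Rev. A \textbf{96}, 062336 (2017).
\bibitem{maslov} D. Maslov and M. Roetteler, Shorter stabilizer circuits via Bruhat decomposition and quantum circuit transformations, IEEE Trans. Inf. Theory \textbf{64}, 4729 (2018).
\bibitem{dwh} M. Derezi\'nski, M. K. Warmuth, and D. Hsu, Unbiased estimators for random design regression, J. Mach. Learn. Res. \textbf{23} (2022).
\bibitem{gap} S. Goldstein, J. L. Lebowitz, R. Tumulka, and N. Zangh\`i, On the distribution of the wave function for systems in thermal equilibrium, J. Stat. Phys. \textbf{125}, 1193 (2006).
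\bibitem{christiansen} M. R. Christiansen, Hilbert--Schmidt estimates for fermionic 2-body operators, Commun. Math. Phys. \textbf{405}, 18 (2024).
\bibitem{moore} C. Moore and M. Nilsson, Parallel quantum computation and quantum codes, SIAM J. Comput. \textbf{31}, 799 (2001).
\bibitem{berry} D. W. Berry \textit{et al.}, Improved techniques for preparing eigenstates of fermionic Hamiltonians, npj Quantum Inf. \textbf{4}, 22 (2018).
\bibitem{delsarte} P. Delsarte, An algebraic approach to the association schemes of coding theory, Philips Res. Rep. Suppl. \textbf{10} (1973).
\bibitem{cst} T. Ceccherini-Silberstein, F. Scarabotti, and F. Tolli, \textit{Harmonic Analysis on Finite Groups} (Cambridge University Press, 2008).
\bibitem{gvl} G. H. Golub and C. F. Van Loan, \textit{Matrix Computations}, 4th ed. (Johns Hopkins University Press, 2013), Sec.~7.7.
\end{thebibliography}

\onecolumngrid
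\appendix

\section{Comparing the two protocols}\label{app:compare}

In this appendix we prove Theorem~\ref{thm:span} and reduce Theorem~\ref{thm:main} to a Gaussian integral. For a tuple $g=(g_1,\ldots,g_\eta)$ of vectors in $\C^n$, write $\ket g=g_1\otimes\cdots\otimes g_\eta$ and
\begin{equation}
F_o(g)=\sum_{|I|=k}\Tr\Big[o\bigotimes_{i\in I}(g_ig_i\ad-\id)\Big]\,,
\end{equation}
so that $\Oi=F_o(\sqrt{n+1}\,v)$. This function depends on the tuple only through one matrix.

\begin{lem}\label{lem:expand}
With $W_g=\sum_ig_ig_i\ad$,
\begin{equation}\label{eq:expand}
F_o(g)=\sum_{r=0}^k\frac{(-1)^{k-r}}{r!}\binom{\eta-r}{k-r}\Tr\big[o^{(r)}W_g^{\otimes r}\big]\,.
\end{equation}
\end{lem}
\begin{proof}
Expand each tensor product, and let $J\subset I$ be the set of registers on which $g_ig_i\ad$ is chosen. If $|J|=r$, the term is $(-1)^{k-r}\Tr[o^{(r)}\bigotimes_{i\in J}g_ig_i\ad]$, and it occurs for $\binom{\eta-r}{k-r}$ sets $I$. In the expansion of $\Tr[o^{(r)}W_g^{\otimes r}]$, terms with a repeated vector vanish by antisymmetry, and each set $J$ occurs $r!$ times.
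\end{proof}

\thmspan*
\begin{proof}
Let $\E_0$ denote expectation over independent uniformly random unit vectors $v_1,\ldots,v_\eta$, which are almost surely linearly independent. With respect to this law, the outcome of the independent protocol has density $n^\eta\bra v\rho\ket v$. Let $\Delta_r$ be the Gram determinant of $v_1,\ldots,v_r$. Since $A_\eta\ket v\bra vA_\eta=\Delta_\eta\Pi_P/\eta!$, the density equals
\begin{equation}
\frac{n^\eta}{\eta!}\,\Delta_\eta\,\Tr[\rho\Pi_P]\,.
\end{equation}
Under $\E_0$, applying a common Haar-random unitary preserves the law of $v$ and fixes its Gram matrix. Hence $P$ is uniform and independent of the Gram matrix. In the experiment, $P$ therefore has density proportional to $\Tr[\rho\Pi_P]$, as in the collective protocol. The conditional law of $v$ given $P$ is the one under $\E_0$, reweighted by $\Delta_\eta$. It does not depend on $\rho$, and it is invariant under the unitary group of $P$.

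That group acts irreducibly on $\Lambda^r(P)$, which supports $A_rW_v^{\otimes r}A_r$. Schur's lemma gives
\begin{equation}
\E[A_rW_v^{\otimes r}A_r\,|\,P]=\kappa_r\,A_rQ_P^{\otimes r}A_r\,.
\end{equation}
The trace of $A_rW_v^{\otimes r}$ is the sum of the $\binom\eta r$ principal minors of order $r$ of the Gram matrix. Taking traces and using exchangeability, we get $\kappa_r=\E_0[\Delta_r\Delta_\eta]/\E_0[\Delta_\eta]$. Now $\Delta_r=\delta_1\cdots\delta_r$, where $\delta_j$ is the squared distance from $v_j$ to the span of its predecessors. Under $\E_0$ these are independent, with $\delta_1=1$ and $\delta_j\sim{\rm Beta}(n-j+1,j-1)$ for $j\ge2$. Thus $\E_0[\delta_j^2]/\E_0[\delta_j]=(n-j+2)/(n+1)$, and $\kappa_r=r!\binom{n+1}r/(n+1)^r$. By Lemma~\ref{lem:expand},
\begin{equation}\label{eq:col}
\E[\Oi\,|\,P]=\sum_{r=0}^k(-1)^{k-r}\binom{\eta-r}{k-r}\binom{n+1}r\Tr\big[o^{(r)}Q_P^{\otimes r}\big]\,.
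\end{equation}

It remains to identify this with $\Oc$. Since $A_rQ_P^{\otimes r}A_r=\binom\eta r\Pi_P^{(r)}$, the right-hand side has the form $\Tr[X\Pi_P]$ for some $X\in\End(\mch_\eta)$ that does not depend on $\rho$. Unbiasedness of $\Oi$ gives $\Tr[\rho O]=\Tr[X\mcm(\rho)]=\Tr[\rho\,\mcm(X)]$ for every $\rho$, so $\mcm(X)=O$. The case $k=\eta$ shows that $\mcm$ is surjective, and hence invertible. Therefore $\Tr[X\Pi_P]=\Tr[\mcm^{-1}(O)\Pi_P]=\Oc$.
\end{proof}

When $k=\eta$ and $o$ is a Slater projector, Eq.~\eqref{eq:col} is the explicit estimator found in Ref.~\cite{wcl}.

Now let $\E_{\rm G}$ denote expectation over independent standard complex Gaussian vectors $g_1,\ldots,g_\eta$, normalized by $\E_{\rm G}[g_ig_i\ad]=\id$. The function $\bra g\rho\ket g$ is a probability density with respect to this law. We define $\Og=F_o(g)$, with $g$ drawn from that density, so that
\begin{equation}\label{eq:gauss}
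\E|\Og|^2=\E_{\rm G}\big[\bra g\rho\ket g\,|F_o(g)|^2\big]\,.
\end{equation}

\begin{lem}\label{lem:jensen}
For every 3-design, $\E|\Oc|^2\le\E|\Oi|^2\le\E|\Og|^2$.
\end{lem}
\begin{proof}
We have $\E|\Oi|^2=\E_{u_1,\ldots,u_\eta}\sum_z\bra v\rho\ket v|\Oi|^2$. The summand has degree at most three in each $v_iv_i\ad$, and the $u_i$ are independent. We may therefore take them Haar random. The first inequality is then Theorem~\ref{thm:span} together with Jensen's inequality.

For the second, write $g_i=\sqrt{t_i}\,v_i$ with $\|v_i\|=1$. Under $\E_{\rm G}$, all these variables are independent, $v_i$ is uniform, and $t_i$ has the Gamma distribution of shape $n$. The density factorizes as
\begin{equation}
\bra g\rho\ket g=n^\eta\bra v\rho\ket v\prod_i\frac{t_i}n\,.
\end{equation}
After reweighting, $v$ has the law of the outcome of the independent protocol. The $t_i$ are independent of $v$ and of each other, with mean $n+1$. Since $F_o(g)$ is affine in each $t_i$, we obtain $\E[\Og\,|\,v]=\Oi$, and Jensen's inequality applies again.
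\end{proof}

\section{Wick contractions and the Johnson scheme}\label{app:bound}

In this appendix we prove Theorems~\ref{thm:main} and~\ref{thm:tight}. Eq.~\eqref{eq:gauss} is linear in $\rho$, so we take $\rho=\ket\psi\bra\psi$. We write
\begin{equation}
d=\eta-k+1\,,\qquad(x)_l=x(x+1)\cdots(x+l-1)\,,\qquad k^{\underline l}=k(k-1)\cdots(k-l+1)\,.
\end{equation}
For $0\le i\le k$, define the following polynomials in $c$:
\begin{align}
\Phi(i,x;c)&=\sum_{l=0}^i(-1)^l\binom il\binom cl\frac{(x)_l}{k^{\underline l}}\,,\\
\Psi(i,x;c)&=\sum_{l=0}^i\frac{(-1)^l}{l+1}\binom il\binom cl\frac{(x)_{l+1}}{k^{\underline l}}\,,\\
\Theta(i,x;c)&=\Phi(i,x;c)+\Psi(i,x-1;c-1)\,.\label{eq:theta}
\end{align}
Here $\binom cl$ is read as a polynomial in $c$, so that $\binom{-1}l=(-1)^l$. The function $\Phi$ is a Hahn polynomial. For integers $x\ge1$ and $0\le c\le k$, it has the classical second form
\begin{equation}\label{eq:second}
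\binom kc\Phi(i,x;c)=\sum_l(-1)^l\binom il\binom{x-1}l\binom{k-i}{c-l}\,.
\end{equation}
To verify this, extract the coefficient of $t^{x-1}$ in $(1+t)^{x-1}(1-zt)^i$, first directly and then using $1-zt=(1+z)-z(1+t)$. This gives
\begin{equation}
\sum_l\binom il\binom{x-1}l(-z)^l=\sum_l\binom il\frac{(x)_l}{l!}(-z)^l(1+z)^{i-l}\,.
\end{equation}
Multiply by $(1+z)^{k-i}$, compare coefficients of $z^c$, and use $\binom{k-l}{c-l}=\binom kc\binom cl/\binom kl$.

We now introduce the contractions. Greek subscripts denote strings over $[n]$, and components are taken in the product basis. For $0\le b,c\le k$ with $b+c\le\eta$, let
\begin{equation}\label{eq:T}
T_{bc}=\sum\psi_{\beta\gamma\alpha}\;\overline{\psi_{\beta'\gamma'\alpha}}\;o_{\gamma'\mu,\,\beta\nu}\;\overline{o_{\gamma\mu,\,\beta'\nu}}\,.
\end{equation}
The sum is over all strings of lengths $|\beta|=|\beta'|=b$, $|\gamma|=|\gamma'|=c$, $|\alpha|=\eta-b-c$, $|\mu|=k-c$ and $|\nu|=k-b$. We set $T_{bc}=0$ when $b+c>\eta$. In particular,
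\begin{equation}\label{eq:Tb0}
T_{b0}=\Tr\big[\rho^{(b)}(o\ad o)^{(b)}\big]\,,\qquad T_{00}=\|o\|_2^2\,.
\end{equation}

\begin{lem}\label{lem:wick}
We have
\begin{equation}
\E|\Og|^2=\binom\eta k\sum_{b,c=0}^k\binom kb\binom kc\,\Phi(b,d;c)\,T_{bc}\,.
\end{equation}
\end{lem}
\begin{proof}
For a single Gaussian vector $g$ and a matrix $Y$, put $\tilde Y=g\ad Yg-\Tr Y$. Wick's theorem gives
\begin{align}
\E_{\rm G}[g\ad Xg]&=\Tr X\,,\qquad\E_{\rm G}[(g\ad Xg)\tilde Y]=\Tr[XY]\,,\label{eq:w12}\\
\E_{\rm G}[(g\ad Xg)\tilde Y\tilde Z]&=\Tr[XZY]+\Tr[XYZ]+\Tr X\Tr[YZ]\,.\label{eq:w3}
\end{align}
Expand $|F_o|^2=F_oF_{o\ad}$ as a sum over a set $I$ carrying $o$ and a set $J$ carrying $o\ad$. By multilinearity we may apply these rules register by register, with $X,Y,Z$ standing for the legs of $\rho,o,o\ad$. Registers outside $I\cap J$ use Eq.~\eqref{eq:w12}. Each register in $I\cap J$ selects one of the three terms of Eq.~\eqref{eq:w3}. Let $B$ and $B'$ be the sets selecting the first and second terms, and put
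\begin{equation}
l=|I\setminus J|=|J\setminus I|\,,\qquad b=l+|B|\,,\qquad c=l+|B'|\,.
\end{equation}
The operators $\rho,o,o\ad$ commute with permutations of their registers. We may thus list the registers in the order $I\setminus J$, $J\setminus I$, $B$, $B'$, followed by the rest. The resulting term is
\begin{equation}
\sum\psi_{\beta_1\gamma_1\beta_2\gamma_2\alpha}\;\overline{\psi_{\gamma_1'\beta_1'\beta_2'\gamma_2'\alpha}}\;
o_{\gamma_1'\mu_1\gamma_2'\mu_2,\;\beta_1\beta_2\nu_1\nu_2}\;
\overline{o_{\gamma_1\mu_1\gamma_2\mu_2,\;\beta_1'\beta_2'\nu_1\nu_2}}\,.
\end{equation}
Here $\beta_1,\gamma_1'$ belong to $I\setminus J$, and $\gamma_1,\beta_1'$ belong to $J\setminus I$. The strings $\beta_2,\mu_1,\beta_2'$ belong to $B$, the strings $\gamma_2,\nu_1,\gamma_2'$ to $B'$, and $\mu_2,\nu_2$ to the rest of $I\cap J$.

Exchanging $\gamma_1'$ with $\beta_1'$ in the second factor costs a sign $(-1)^l$. The remaining reorderings needed to reach Eq.~\eqref{eq:T} are the same in $\psi$ and $\overline\psi$, and the same in $o$ and $\overline o$. Hence the term equals $(-1)^lT_{bc}$.

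To count the terms with given $(l,b,c)$, choose in turn $I$, $(I\setminus J)\cup B$, $I\setminus J$, $J\setminus I$ and $B'$. This gives $\binom\eta k\binom kb\binom bl\binom{\eta-k}l\binom{k-b}{c-l}$ terms. Summing over $l$ with Eq.~\eqref{eq:second} proves the lemma.
\end{proof}

For $m\ge0$, let $S_c$ be the compression to $\mch_m\otimes\mch_k$ of the operator that swaps the first $c$ registers of the two factors. We set $S_c=0$ for $c>m$. For a function $f$ on $\{0,\ldots,k\}$, write
\begin{equation}
\mathsf S_m[f]=\sum_{c=0}^k\binom kcf(c)\,S_c\,.
\end{equation}
Define vectors $\xi^b\in\mch_{\eta-b}\otimes\mch_k\otimes(\C^n)^{\otimes(k-b)}$ and $\zeta^c\in\mch_{\eta-c}\otimes\mch_k\otimes(\C^n)^{\otimes(k-c)}$ by
\begin{equation}
\xi^b_{\sigma;\tau;\nu}=\sum_\beta\psi_{\beta\sigma}\,o_{\tau,\,\beta\nu}\,,\qquad
\zeta^c_{\sigma;\tau;\mu}=\sum_\gamma\psi_{\gamma\sigma}\,\overline{o_{\gamma\mu,\,\tau}}\,.
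\end{equation}
Summing Eq.~\eqref{eq:T} first over $\beta,\beta'$, or first over $\gamma,\gamma'$, gives two descriptions of the same array:
\begin{equation}\label{eq:two}
T_{bc}=\bra{\xi^b}S_c\ket{\xi^b}=\bra{\zeta^c}S_b\ket{\zeta^c}\,.
\end{equation}
The swaps act trivially on the third factor. In the second description, the signs from moving $\gamma$ and $\gamma'$ to the front cancel.

To diagonalize the swaps, let the symmetric group $\mathfrak S_{m+k}$ act on $(\C^n)^{\otimes(m+k)}$ by permuting registers and multiplying by the sign of the permutation. We call this the \textit{signed action}. Its subspace of $(\mathfrak S_m\times\mathfrak S_k)$-fixed vectors is $\mch_m\otimes\mch_k$. Put
\begin{equation}
i_0=\max(0,k-m)\,,\qquad x_i=m-k+i+1\,,\qquad\lambda(i,x)=\binom{x+k}{i+1}\Big/\binom ki\,.
\end{equation}
For $i_0\le i\le k$, let $E_i$ be the projector onto the part of $\mch_m\otimes\mch_k$ in the isotypic component labelled by the partition $(m+i,k-i)$.

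\begin{lem}\label{lem:johnson}
The $E_i$ are mutually orthogonal, sum to the identity on $\mch_m\otimes\mch_k$, and satisfy
\begin{equation}
\mathsf S_m[\Phi(i,x_i;\cdot)]=\frac{i+1}{x_i+i}\,\lambda(i,x_i)\,E_i\,.
\end{equation}
\end{lem}
\begin{proof}
We use the standard description of the Gelfand pair $(\mathfrak S_{m+k},\mathfrak S_m\times\mathfrak S_k)$, that is, of the Johnson scheme~\cite{delsarte,cst}. The irreps with a fixed vector are $(m+k-j,j)$ for $0\le j\le\min(m,k)$. In each of them the fixed vector is unique up to scale. Their dimensions are
\begin{equation}
f_j=\binom{m+k}j\frac{m+k-2j+1}{m+k-j+1}\,.
\end{equation}
The double cosets are represented by the swaps of $c$ pairs, $0\le c\le\min(m,k)$, and contain a fraction $\binom mc\binom kc/\binom{m+k}k$ of the group. On them, the spherical functions take the values
\begin{equation}
\omega_j(c)=\binom mc^{-1}\binom kc^{-1}\sum_h(-1)^h\binom jh\binom{k-j}{c-h}\binom{m-j}{c-h}\,.
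\end{equation}
The first two claims follow from this list of irreps, with $j=k-i$.

By Schur orthogonality, $f_j\sum_\pi\omega_j(\pi)\pi/(m+k)!$ projects onto the fixed vector in $(m+k-j,j)$, and vanishes in all other irreps. It therefore acts as $E_i$. The swap of $c$ pairs has sign $(-1)^c$. Substituting $l=c-h$ and using Eq.~\eqref{eq:second}, we find
\begin{equation}
E_i=\frac{f_j}{\binom{m+k}k}\sum_c\sum_l(-1)^l\binom{k-i}{c-l}\binom il\binom{x_i-1}lS_c=\frac{f_j}{\binom{m+k}k}\,\mathsf S_m[\Phi(i,x_i;\cdot)]\,.
\end{equation}
Finally, $x_i+k=m+i+1$, so
\begin{equation*}
\frac{\binom{m+k}k}{f_j}=\frac{x_i+k}{x_i+i}\cdot\frac{\binom{m+i}i}{\binom ki}=\frac{i+1}{x_i+i}\,\lambda(i,x_i)\,.\qedhere
\end{equation*}
\end{proof}

The next two lemmas explain the choice of $\Psi$ and $\Theta$.

\begin{lem}\label{lem:rec}
For $0\le i\le k$,
\begin{align}
(i+1)\Psi(i,x;c)&=(x+i)\Phi(i,x;c)+i\,\Psi(i-1,x-1;c)\,,\label{eq:r1}\\
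(i+1)\Theta(i,x;c)&=(x+i)\Phi(i,x;c)+\frac{i(x+k)}{k-i+1}\,\Theta(i-1,x-1;c)\,.\label{eq:r2}
\end{align}
In each identity, the last term is omitted when $i=0$ and vanishes when $x=1$.
\end{lem}
\begin{proof}
Both identities reduce to
\begin{equation}\label{eq:elem}
(i+1)(x+l)=(x+i)(l+1)+(i-l)(x-1)\,.
\end{equation}
For Eq.~\eqref{eq:r1}, multiply this by $\frac{(-1)^l}{l+1}\binom il\binom cl(x)_l/k^{\underline l}$ and sum over $l$. Use $(i-l)\binom il=i\binom{i-1}l$ and $(x-1)(x)_l=(x-1)_{l+1}$.

For Eq.~\eqref{eq:r2}, put
\begin{equation}
w_l=\frac{(-1)^l}{l+1}\binom il\binom{c-1}l\frac{(x)_l}{k^{\underline l}}\,,\qquad
\theta_l=\frac{i-l}{k-l}\quad(l<i)\,,\qquad\theta_i=0\,.
\end{equation}
Then $\Psi(i,x-1;c-1)=(x-1)\sum_lw_l$, where sums run over $0\le l\le i$. Pascal's rule $\binom cl=\binom{c-1}l+\binom{c-1}{l-1}$ gives
\begin{equation}
\Phi(i,x;c)=\sum_lw_l\big[l+1-(x+l)\theta_l\big]\,,\qquad\Theta(i,x;c)=\sum_lw_l(x+l)(1-\theta_l)\,.
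\end{equation}
For $i\ge1$, the second formula with $(i-1,x-1)$ in place of $(i,x)$ becomes
\begin{equation}
\frac i{k-i+1}\,\Theta(i-1,x-1;c)=(x-1)\sum_lw_l\theta_l\,.
\end{equation}
The right-hand side is zero if $i=0$ or $x=1$. The coefficient of $w_l$ in the difference of the two sides of Eq.~\eqref{eq:r2} is therefore
\begin{equation}
(i+1)(x+l)(1-\theta_l)-(x+i)\big[l+1-(x+l)\theta_l\big]-(x+k)(x-1)\theta_l\,.
\end{equation}
By Eq.~\eqref{eq:elem}, this equals $(x-1)[(i-l)-(k-l)\theta_l]=0$.
\end{proof}

\begin{lem}\label{lem:pos}
For $i_0\le i\le k$, the operator $\mathsf S_m[\Psi(i,x_i;\cdot)]$ is a nonnegative combination of $E_{i_0},\ldots,E_i$, and
\begin{equation}
\mathsf S_m[\Theta(i,x_i;\cdot)]=\lambda(i,x_i)\,(E_{i_0}+\cdots+E_i)\,.
\end{equation}
\end{lem}
\begin{proof}
Apply $\mathsf S_m$ to the identities of Lemma~\ref{lem:rec} at $x=x_i$, and induct on $i$ using Lemma~\ref{lem:johnson} and $x_{i-1}=x_i-1$. At $i=i_0$, either $i=0$ or $x_i=1$, so the last terms are absent. The first claim follows because all coefficients are nonnegative. The second follows because
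\begin{equation*}
\frac{i(x+k)}{(i+1)(k-i+1)}\,\lambda(i-1,x-1)=\lambda(i,x)\,.\qedhere
\end{equation*}
\end{proof}

We can now prove the main theorem.

\thmmain*
\begin{proof}
By Lemma~\ref{lem:jensen}, it suffices to bound $\E|\Og|^2$. In Lemma~\ref{lem:wick} we substitute
\begin{equation}
\Phi(b,d;c)=\Theta(b,d;c)-\Psi(b,d-1;c-1)\,.
\end{equation}
We sum the first part by rows and the second by columns, using Eq.~\eqref{eq:two}.

\textit{Rows.} Fix $b$, and take $m=\eta-b$ and $i=b$. Then $x_i=d\ge1$, so $i\ge i_0$. Lemma~\ref{lem:pos} and $\|\xi^b\|^2=T_{b0}$ give
\begin{equation}\label{eq:rows}
\binom kb\sum_c\binom kc\Theta(b,d;c)\,T_{bc}=\binom{\eta+1}{b+1}\bra{\xi^b}(E_{i_0}+\cdots+E_b)\ket{\xi^b}\le\binom{\eta+1}{b+1}T_{b0}\,.
\end{equation}

\textit{Columns $c\ge1$.} By its definition, $\Psi(b,d-1;c-1)=\Psi(c-1,d-1;b)$. This vanishes if $d=1$. If $d\ge2$, take $m=\eta-c$ and $i=c-1$. Then $x_i=d-1\ge1$, so $i\ge i_0$ and Lemma~\ref{lem:pos} applies. In both cases,
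\begin{equation}\label{eq:cols}
\sum_b\binom kb\Psi(b,d-1;c-1)\,T_{bc}=\bra{\zeta^c}\mathsf S_{\eta-c}[\Psi(c-1,d-1;\cdot)]\ket{\zeta^c}\ge0\,.
\end{equation}

\textit{Column $c=0$.} Setting $j=l+1$ in the definition of $\Psi$,
\begin{equation}\label{eq:col0}
\binom kb\Psi(b,d-1;-1)=\sum_{j=1}^{b+1}\binom{k+1-j}{b+1-j}\frac{(d-1)_j}{j!}=\binom{\eta+1}{b+1}-\binom{k+1}{b+1}\,.
\end{equation}
Indeed, with the term $j=0$ included, the sum is the coefficient of $z^{b+1}$ in $(1-z)^{-(k-b+1)}(1-z)^{-(d-1)}$.

Combining Eqs.~\eqref{eq:rows}--\eqref{eq:col0}, we obtain
\begin{equation}\label{eq:mid}
\binom\eta k^{-1}\E|\Og|^2\le\sum_{b=0}^k\binom{k+1}{b+1}T_{b0}=\sum_{r=0}^k\sum_{b=0}^r\binom rbT_{b0}\,,
\end{equation}
which by Eq.~\eqref{eq:Tb0} is Eq.~\eqref{eq:state}.

For each $r$, regard $\zeta^0$ as a vector in $\mch_\eta\otimes\mch_r$ tensored with spectator registers. This is possible because $\mch_k\subset\mch_r\otimes(\C^n)^{\otimes(k-r)}$. Apply Lemma~\ref{lem:johnson} with $r$ in place of $k$, with $m=\eta$ and with $i=0$, for which $\Phi=1$. It gives
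\begin{equation}\label{eq:last}
\sum_{b=0}^r\binom rbT_{b0}=\frac{\eta+1}{\eta+1-r}\,\bra{\zeta^0}E_0\ket{\zeta^0}\le\frac{\eta+1}{\eta+1-r}\,\|o\|_2^2\,.
\end{equation}
Summing over $r$ and using Eq.~\eqref{eq:Csum} completes the proof.
\end{proof}

\thmtight*
\begin{proof}
We first show that $\E|\Og|^2=C_{\eta,k}\|o\|_2^2$. The integrand of Eq.~\eqref{eq:gauss} involves only the components of the $g_i$ in $R$. For this step we may therefore take $n=\eta$ and $o=A_k$. We must check that Eqs.~\eqref{eq:rows}, \eqref{eq:cols} and~\eqref{eq:last} are equalities. We use the following consequence of the branching rule: an irrep of a symmetric group has a nonzero $\mathfrak S_t$-fixed vector if and only if its first row has length at least $t$.

Under the signed action, an $\mathfrak S_t$-fixed vector is antisymmetric in $t$ registers, and so vanishes if $t>n=\eta$. Hence $E_i=0$ whenever $m+i>\eta$. The projectors in Eqs.~\eqref{eq:rows} and~\eqref{eq:last} are thus the identity.

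For Eq.~\eqref{eq:cols}, the component of $\zeta^c$ with spectator index $\mu$ is $\pm(\id\otimes A_k)(\psi\otimes e_\mu)$, where $e_\mu$ is the product basis vector. The vector $\psi\otimes e_\mu$ is $\mathfrak S_\eta$-fixed, so it lies in isotypic components whose first row has length at least $\eta$. The operator $\id\otimes A_k$ belongs to the group algebra and preserves these components. As $m=\eta-c$, we conclude that $E_i\zeta^c=0$ for $i<c$. By Lemma~\ref{lem:pos}, the expression in Eq.~\eqref{eq:cols} is zero.

We now let $n\to\infty$. Draw $g$ from the density $\bra g\rho\ket g$, let $G$ be the $n\times\eta$ matrix with columns $g_i$, and let $G_R$ be its top $\eta\times\eta$ block. The density depends only on $G_R$, so the remaining rows are independent standard Gaussians. We realize all $n$ on one probability space by adding rows.

By Theorem~\ref{thm:span} and the proof of Lemma~\ref{lem:jensen}, the column span $P$ of $G$ is distributed as the collective outcome. The law of large numbers gives $G\ad G/n\to\id$ almost surely. The top $\eta\times\eta$ block of $nQ_P$ therefore satisfies
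\begin{equation}
G_R\,(G\ad G/n)^{-1}G_R\ad\longrightarrow G_RG_R\ad\,,
\end{equation}
and the limit is the top block of $W_g$. Since $\binom{n+1}r/n^r\to1/r!$, comparing Eq.~\eqref{eq:col} with Eq.~\eqref{eq:expand} shows that $\Oc\to\Og$ almost surely. Fatou's lemma gives $\liminf_n\E|\Oc|^2\ge C_{\eta,k}\|o\|_2^2$. Together with Theorem~\ref{thm:main}, this proves both limits.
\end{proof}

\section{Classical and quantum costs}\label{app:cost}

\thmcomp*
\begin{proof}
Let $Y_\phi$ and $Y_\chi$ be the $n\times k$ matrices of orthonormal orbitals, and let $V$ be the $n\times\eta$ matrix with columns $v_i$, so that $W_v=VV\ad$. By Lemma~\ref{lem:expand}, it suffices to compute the $k+1$ numbers $\Tr[o^{(r)}W_v^{\otimes r}]$. They are determined by
\begin{equation}
\sum_{r=0}^k\binom krt^r\Tr\big[o^{(r)}W_v^{\otimes r}\big]=\bra\chi(\id+tW_v)^{\otimes k}\ket\phi=\det\big[Y_\chi\ad Y_\phi+t\,(Y_\chi\ad V)(V\ad Y_\phi)\big]\,.
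\end{equation}
Forming the two $k\times k$ matrices takes $\mathcal O(nk\eta)$ operations. The pair can be reduced to Hessenberg--triangular form in $\mathcal O(k^3)$ operations~\cite{gvl}. The subdiagonal entries of the resulting pencil do not depend on $t$. Expansion along the last column then gives each leading principal minor, as a polynomial in $t$, from the previous ones in $\mathcal O(k^2)$ operations. The total is $\mathcal O(nk\eta+k^3)=\mathcal O(nk\eta)$.
\end{proof}

\thmgates*
\begin{proof}
Let $\Pi_Z$ be the Slater projector with occupied set $Z$. Let $\mathcal V\subset\End(\mch_\eta)$ be the span of the measured projectors $(u^{\otimes\eta})\ad\Pi_Zu^{\otimes\eta}$, over all $u$ in the ensemble and all $Z$. An observable with an estimator that is unbiased for all states lies in $\mathcal V$. The Slater projectors span $\End(\mch_\eta)$, because their span contains the range of the invertible map in Eq.~\eqref{eq:chan}. Hence $\dim\mathcal V=\binom n\eta^2$.

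Pad each circuit with identities so that it has exactly $M$ gates. At most $2M$ ancillas are touched, so there are at most $(\log_2n+2M)^{2M}$ layouts. For a fixed layout, the entries of $u$ are linear in the $16$ entries of each gate. For a fixed layout and a fixed $Z$, the measured projector is thus an operator-valued polynomial in $32M$ variables, namely the gate entries and their conjugates. Its degree in each variable is at most $\eta$. Its values lie in the span of its coefficients, of which there are at most $(\eta+1)^{32M}$. There are $\binom n\eta$ sets $Z$, and so
\begin{equation}
(n/\eta)^\eta\le\binom n\eta\le(\log_2n+2M)^{2M}(\eta+1)^{32M}\,.
\end{equation}
If $M>\eta\log_2n$, the claim already holds. Otherwise $\log_2n+2M\le3\eta\log_2n$, and the claim follows on taking logarithms.
\end{proof}

\end{document}
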